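# Pricing Multi-Interval Dispatch with Ramping Costs: Limits of Real-Time Price Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal locational marginal pricing (TLMP) gives each ramp-limited generator its own real-time price and leaves no lost opportunity cost (LOC), whatever the forecast errors. We ask how much of this guarantee survives when ramping is costly as well as limited. For convex Lipschitz bids, we show that a real-time per-unit price can guarantee zero LOC if and only if the cost is separable in time. We then extend TLMP by pricing each ramp one interval in advance. With conditional-mean forecasts, the expected LOC is at most the Jensen gap of the ramping cost: the expected cost of the ramps minus the cost of the expected ramps.

For a linear energy bid and a cost proportional to the distance ramped, we identify two cases in which no real-time price does better. The first is a generator that can cross its range in one interval, under any demand model and dispatch policy. The second is a slower generator whose dispatch keeps a margin from its capacity limits and whose expected ramps are correspondingly small. We also find the least worst-case LOC in the first case for even horizons, and the least expected LOC for quadratic costs under margin conditions.

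## I. Introduction

In a rolling-window market, the price of an interval is fixed before the next dispatch is known. A generator may therefore find at the end of the day that another schedule would have earned more at the realized prices. The difference is its lost opportunity cost (LOC), which the operator covers by an out-of-the-market uplift.

Guo, Chen, and Tong [1] proved that uniform prices cannot in general avoid this uplift. They also proved that a generator-specific price, the rolling-window TLMP (R-TLMP), avoids it under arbitrary forecast errors. Together, these results suggest that uniformity is the only obstacle in a convex market.

In their model, however, ramping is free up to a limit. Actual ramping causes wear, and dispatch models have long attached a cost to it [2], [3]. With such a cost, the marginal cost of the present output depends on the next dispatch, which a real-time price cannot know. Can price discrimination still remove the uplift? If not, how much uplift must remain?

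### A. Related work

TLMP has been extended to networks [4], storage [5], and reserves [6]. A unit-specific adder removes the current-interval LOC in robust look-ahead dispatch [7]. In these works, intervals are coupled through constraints, and costs are sums over intervals.

Other work reduces uplifts while keeping prices uniform. Hua *et al.* [8] carry past prices or past ramping multipliers into the pricing problem. Our price borrows the second idea and applies it to each generator separately. Recent uniform prices eliminate make-whole payments, a weaker goal than zero LOC [9], [10]. Closest to our criterion is the work of Cho and Papavasiliou [11], who minimize expected ex-post LOC over uniform prices by a stochastic gradient method. We know of no earlier lower bound on LOC in a convex market that covers all generator-specific real-time prices.

Our lower bounds start from the weak duality associated with nonanticipativity [12]. They require a schedule whose conditional mean is the dispatch. Without constraints, such a schedule is classical: add the terminal value of the martingale part of the dispatch to its accumulated drift (see [13]). That schedule can violate the capacity limits. Our main construction respects both capacity and ramp limits. Its simplest, two-point form is related to the construction of random times with given conditional survival probabilities [14].

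### B. Summary of results, contexts, and limitations

First, Theorem 1 gives a converse to the guarantee of R-TLMP. Among convex Lipschitz costs, exactly the time-separable ones admit a real-time price that always has zero LOC. The theorem also determines the settlement delay that any other such cost requires.

Second, we introduce the *advance TLMP* (A-TLMP). For all convex energy and ramping costs, Theorem 2 bounds its LOC along every dispatch. With conditional-mean forecasts, the expected bound is the Jensen gap $J$ defined in (3).

Third, Theorem 3, our main result, shows that the least expected LOC equals $J$ for a linear energy bid and a *mileage cost*, that is, a cost proportional to the distance ramped. A generator that can cross its range in one interval needs no further assumption. A slower one needs a margin from its capacity limits and small expected ramps. Corollary 1 treats fast generators with well-separated staircase bids.

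Fourth, Theorem 4 treats arbitrary forecast errors for linear bids with mileage costs, and Theorem 5 solves the quadratic case under margin conditions.

Throughout, a price is a payment per unit of energy, and LOC is computed ex post at the realized prices, as in [1]. We do not study unit commitment, strategic bidding, or revenue adequacy.

### C. Notations and nomenclature

Vectors over the $T\ge2$ intervals are in boldface. We write $\Delta p_t=p_t-p_{t-1}$ and $x^\pm=\max\{\pm x,0\}$.

| Symbol | Meaning |
|---|---|
| $\mathbf g,\ \boldsymbol\pi$ | dispatch and price of one generator |
| $\bar g,\ r$ | its capacity and ramp limit |
| $f_t,\ h$ | its energy cost and ramping cost |
| $m_t,\ e_t$ | expected ramp and ramp forecast error |
| $L^*,\ L^{\rm wc}$ | least expected and least worst-case LOC |

## II. Dispatch and pricing models

### A. Bids and uplifts

Since prices may differ across generators, we fix one generator and drop its index. The other generators and the network matter only through the dispatch and the operator's information. For $\bar g,r>0$, the feasible schedules form the set
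$$
X=\{\mathbf p\in[0,\bar g]^T:\ |\Delta p_t|\le r,\ 2\le t\le T\}.
$$
The bid-in cost is
$$
C(\mathbf p)=\sum_{t=1}^T f_t(p_t)+\sum_{t=2}^T h(\Delta p_t),\tag{1}
$$
where $f_t,h:\mathbb R\to\mathbb R$ are convex and $h(0)=0$. The model of [1] has $h=0$. The first interval is not tied to an earlier output; Sec. VI returns to this point.

A *mileage cost* is $h(x)=\alpha x^++\beta x^-$ with $\alpha,\beta\ge0$. Its round-trip cost is $\kappa=\alpha+\beta>0$. The generator is *fast* if $r\ge\bar g$.

The uplift for dispatch $\mathbf g\in X$ at price $\boldsymbol\pi$ is
$$
\mathrm{LOC}(\boldsymbol\pi,\mathbf g)=\max_{\mathbf p\in X}\{\boldsymbol\pi^\top\mathbf p-C(\mathbf p)\}-\big(\boldsymbol\pi^\top\mathbf g-C(\mathbf g)\big).\tag{2}
$$

### B. Pricing under arbitrary forecast errors

**Definition 1 (Pricing rule).** A *pricing rule with delay $k$* is a map $P:X\to\mathbb R^T$ such that $P_t(\mathbf g)$ depends only on $(g_s)_{s\le t+k}$. It is *real-time* if $k=0$.

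An operator may use more information than one generator's dispatch. For guarantees that must hold in every market, this does not help. Let the generator serve the load alone, and let the operator forecast that the current demand will persist. For any window size, every $\mathbf g\in X$ is then the rolling-window dispatch for the demand $\mathbf g$. At time $t$, the operator has observed only $g_1,\dots,g_t$.

Conversely, a pricing rule can be used in any market. The least worst-case LOC is therefore
$$
L^{\rm wc}=\inf_{P\ \text{real-time}}\ \sup_{\mathbf g\in X}\mathrm{LOC}(P(\mathbf g),\mathbf g).
$$

### C. Pricing under a stochastic demand model

Let the filtration $(\mathcal F_t)$ describe everything the operator knows at time $t$, including all forecasts. The dispatch is any $X$-valued random vector for which $g_t$ is $\mathcal F_t$-measurable. This covers rolling-window, stochastic, and robust dispatch.

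A *real-time price* is an integrable random vector for which $\pi_t$ is $\mathcal F_t$-measurable. The least expected LOC over all such prices is
$$
L^*=\inf_{\boldsymbol\pi}\ \mathbb E\,\mathrm{LOC}(\boldsymbol\pi,\mathbf g).
$$
For $t\ge2$, let $m_t=\mathbb E[\Delta g_t\mid\mathcal F_{t-1}]$ and $e_t=\Delta g_t-m_t$. The *Jensen gap* of the dispatch is
$$
J=\sum_{t=2}^T\mathbb E\big[h(\Delta g_t)-h(m_t)\big]\ge0.\tag{3}
$$

## III. Dispatch-following incentives and uplifts

We first determine which costs admit the guarantee of R-TLMP. The result is not restricted to the form (1).

**Theorem 1 (Zero LOC and separability).** *Let $X\subset\mathbb R^T$ be any compact convex set with nonempty interior, and let $C$ be convex and Lipschitz on $X$. A pricing rule with delay $k$ and zero LOC at every $\mathbf g\in X$ exists if and only if*
$$
\partial_s\partial_tC=0\quad\text{whenever }|s-t|>k,\tag{4}
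$$
*in the sense of distributions on the interior of $X$. For $k=0$, this holds if and only if $C(\mathbf g)=\sum_tq_t(g_t)$ on $X$ for some functions $q_t$.*

For the cost (1), $\partial_1\partial_2C=-h''(g_2-g_1)$. Thus no real-time price guarantees zero LOC unless $h$ is linear on the whole range of feasible ramps. In particular, every mileage cost rules out the guarantee, however small $\kappa$ is. The strong equilibrium property of [1] implies zero LOC, so it cannot be guaranteed either.

A delay of one interval suffices for (1). Other costs need more. Suppose a storage unit has a separable cost plus a strictly convex function of its total discharge $\sum_tg_t$. Then $\partial_1\partial_TC\neq0$, so its first price must wait until the last interval.

## IV. Advance TLMP and the least uplift

### A. A-TLMP: a generalization of TLMP

Call a real-time price $\boldsymbol\pi^0$ a *base price* if, for all $t$,
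$$
g_t\in\arg\max_{0\le x\le\bar g}\{\pi_t^0x-f_t(x)\}.\tag{5}
$$
A subgradient of $f_t$ at $g_t$ always gives a base price. When $h=0$, so does R-TLMP; this is the main step in the proof of its zero-LOC property in [1].

**Definition 2 (A-TLMP).** For $2\le t\le T$, the operator chooses at time $t-1$ a ramp forecast $\hat m_t$ and a ramp price $y_t\in\partial h(\hat m_t)$. With $y_1=y_{T+1}=0$, the A-TLMP is
$$
\pi_t^{\rm A}=\pi_t^0+y_t-y_{t+1}.\tag{6}
$$

The forecast may be the advisory ramp of the previous window. The terms added in (6) pay the generator $\sum_{t\ge2} y_t\Delta g_t$ in total. Each ramp is thus settled at a price fixed before the ramp is known.

**Theorem 2 (LOC under A-TLMP).** *For the cost (1), every dispatch, and arbitrary forecasts,*
$$
\mathrm{LOC}(\boldsymbol\pi^{\rm A},\mathbf g)\le\sum_{t=2}^T\big[h(\Delta g_t)-h(\hat m_t)-y_t(\Delta g_t-\hat m_t)\big].\tag{7}
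$$
*If $\hat m_t=m_t$, the expected LOC is at most $J$. Hence $L^*\le J$.*

The bound vanishes when the ramp forecasts are exact. It also vanishes when $h=0$, which recovers the guarantee of [1].

For a mileage cost, only the direction of the forecast matters. The operator sets $y_t=\alpha$ for a forecast increase and $y_t=-\beta$ for a forecast decrease. The bound is then $\kappa$ times the total distance ramped against the forecast direction.

### B. The least expected LOC

A-TLMP uses only a one-step forecast. A competing price could use the whole history and the full distribution of future demand. Our main result gives conditions under which this brings no benefit.

**Theorem 3 (Optimality of A-TLMP).** *Suppose every $f_t$ is affine on an interval $[l,u]\subseteq[0,\bar g]$ of length $D>0$.*

1. *If $h$ is a mileage cost, $r\ge D$, and $g_t\in[l,u]$ for all $t$, then $L^*=J$.*

2. *Let $h$ and $r$ be arbitrary, and let $0<\varepsilon<1/2$. If*
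$$
g_t\in[l+\varepsilon D,\ u-\varepsilon D]\quad\text{and}\quad|m_t|\le\varepsilon r\quad\text{for all }t,\tag{8}
$$
*then*
$$
\sum_{t=2}^T\mathbb E\big[h(\Delta g_t)-\varepsilon h(m_t/\varepsilon)\big]\le L^*\le J.\tag{9}
$$
*In particular, $L^*=J$ for a mileage cost.*

*Whenever $L^*=J$, the minimum is attained by A-TLMP with $\hat m_t=m_t$.*

In these cases, a real-time price can recover the cost of the expected ramps and nothing more. If the expected ramps are zero, the least uplift is the entire expected ramping cost.

For a fast generator with a linear bid, part 1 places no condition on the demand or the dispatch policy. Part 2 restricts the expected ramps, but the realized ramps may reach the limit $r$. Its two bounds also coincide for any piecewise linear $h$, provided $h$ is linear between $0$ and $m_t/\varepsilon$ for all $t$.

The proof constructs a feasible schedule whose mean at time $t$, given $\mathcal F_t$, is $g_t$. Every real-time price pays this schedule the same expected revenue as the dispatch. Yet the schedule moves only to follow the expected ramps. Forecast errors change the conditional probabilities of its positions and require no movement.

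The formula extends to staircase bids, with one Jensen gap for each step.

**Corollary 1 (Staircase bids).** *Consider a fast generator with a mileage cost, and let $0=l_0<\dots<l_K=\bar g$. Suppose $f_t$ has constant slope $c_{jt}$ on $[l_{j-1},l_j]$, with $c_{(j+1)t}-c_{jt}\ge2\kappa$. Then, for every dispatch, $L^*=\sum_jJ_j$, where $J_j$ is the Jensen gap of*
$$
g_t^j=\min\{(g_t-l_{j-1})^+,\ l_j-l_{j-1}\}.
$$

### C. The least LOC under arbitrary forecast errors

Without a reliable forecast, the operator can let the ramp price depend on the generator's position in its range.

**Theorem 4 (Worst-case LOC).** *Let $f_t(x)=c_tx$, and let $h$ be a mileage cost. A-TLMP with $\pi^0_t=c_t$, $\hat m_t=0$, and $y_t=\alpha-\kappa g_{t-1}/\bar g$ satisfies, for every $\mathbf g\in X$,*
$$
\mathrm{LOC}(\boldsymbol\pi^{\rm A},\mathbf g)\le\frac\kappa2\sum_{t=2}^T|\Delta g_t|\Big(1-\frac{|\Delta g_t|}{\bar g}\Big)+\frac{\kappa\bar g}8.\tag{10}
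$$

1. *If the generator is fast and $T$ is even, this rule is optimal and $L^{\rm wc}=\kappa\bar gT/8$.*

2. *If $r\le\bar g/8$, then*
$$
(T-1)\frac{\kappa r}2\Big(1-\frac{8r}{\bar g}\Big)\le L^{\rm wc}\le(T-1)\frac{\kappa r}2\Big(1-\frac r{\bar g}\Big)+\frac{\kappa\bar g}8.
$$

For $1<t<T$, this price is simply $c_t+\kappa\,\Delta g_t/\bar g$.

Ramping up and down at the full rate costs $\kappa r/2$ per interval. For a slow generator over a long horizon, part 2 shows that the unavoidable worst-case uplift is all but a fraction of order $r/\bar g$ of this cost.

### D. Curved energy costs

With a mileage cost and small forecast errors, curvature of the energy cost has only a higher-order effect.

**Proposition 1 (Small forecast errors).** *Let $h$ be a mileage cost, and let every $f_t$ have a $b$-Lipschitz derivative. Suppose that, for some $M\ge\delta>0$ and all $t$,*
$$
|e_t|\le\delta,\qquad|m_t|\le r-\delta,\qquad M\le g_t\le\bar g-M.
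$$
*Then*
$$
J-\frac{T\delta}2\Big(bM+\kappa\sqrt{\delta/M}\Big)\le L^*\le J.
$$

With $M$ of order $\delta^{1/3}$, the two bounds differ by $O(\delta^{4/3})$ per interval. By comparison, a ramp of $\pm\delta$ with equal conditional probabilities contributes $\kappa\delta/2$ to $J$.

When the ramping cost is quadratic, curvature changes the leading term. The optimal price then adds to A-TLMP a correction for the latest forecast error.

**Theorem 5 (Quadratic costs).** *Let $f_t(x)=c_tx+bx^2/2$ and $h(x)=ax^2/2$ with $a,b>0$. Suppose that, for all $t$,*
$$
|e_t|\le\delta,\qquad|m_t|\le r-\delta,\qquad a\delta/b\le g_t\le\bar g-a\delta/b.
$$
*Define $\phi_0=1$ and $\phi_t=1/(2+b/a-\phi_{t-1})$. Then*
$$
L^*=\frac a2\sum_{t=2}^T\phi_{t-1}\,\mathbb E e_t^2.
$$
*With $m_1=m_{T+1}=e_1=0$, the minimum is attained by*
$$
\pi_t=f_t'(g_t)+am_t-am_{t+1}+a(1-\phi_{t-1})e_t.\tag{11}
$$

Here $J=\frac a2\sum_t\mathbb Ee_t^2$. The weights $\phi_t$ decrease to the root $\phi\in(0,1)$ of $\phi+1/\phi=2+b/a$. Hence $\phi J\le L^*\le J$, and $\phi$ is close to one when $b/a$ is small.

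## V. Illustrative examples

### A. Example I: one uncertain ramp

A single generator serves the load over two intervals, with $f_t(x)=30x$, $h(x)=5|x|$, and $\bar g=r=100$. The first demand is $50$. The second is $50+\delta$ with probability $3/4$ and $50-\delta$ otherwise, where $0<\delta<50$. The operator uses a two-interval window and forecasts the mean.

| Scheme | Prices if demand rises | Prices if demand falls | LOC (rise, fall) | Expected LOC |
|---|---|---|---|---|
| Rolling-window LMP | $(25,35)$ | $(25,25)$ | $(0,\ 500)$ | $125$ |
| Base price | $(30,30)$ | $(30,30)$ | $(5\delta,\ 5\delta)$ | $5\delta$ |
| A-TLMP | $(25,35)$ | $(25,35)$ | $(0,\ 10\delta)$ | $2.5\delta$ |
| One-interval delay | $(25,35)$ | $(35,25)$ | $(0,\ 0)$ | $0$ |

We note three things. First, zero LOC requires a first price that depends on the second demand. Second, $m_2=\delta/2$ and $J=2.5\delta$, so A-TLMP is the best real-time price by Theorem 3. Third, the uplift under the rolling-window locational marginal price (LMP) does not shrink with the ramp. That scheme lowers the first price in anticipation of an increase, and it never returns the reduction if the increase fails to occur.

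### B. Example II: a slow generator at its limits

Some condition such as (8) is needed for slow generators. Let $T=3$, $\bar g\ge2r$, and $f_t(x)=cx$, and let $h$ be a mileage cost. Let $\mathbf g=(0,r,r\pm r)$, where the two signs are equally likely and the sign is revealed at $t=3$. Then $J=\kappa r/2$.

Under the real-time price $(c-4\kappa,\ c+2\kappa,\ c\pm\kappa)$, a schedule $\mathbf p$ earns
$$
(-2\kappa\pm\kappa)p_1+\big[(2\kappa\pm\kappa)\Delta p_2-h(\Delta p_2)\big]+\big[\pm\kappa\Delta p_3-h(\Delta p_3)\big].
$$
The dispatch maximizes each of the three terms. Therefore $L^*=0<J$.

## VI. Discussions

The lower bounds concern ex-post LOC, which is what the uplift in [1] pays. The comparison schedules use hindsight. The bounds therefore do not imply that a generator without foresight can profit by deviating; see [11] for this distinction. Nonlinear payments, such as deviation penalties, are outside the model.

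An initial condition has only a bounded effect in the main cases. Suppose $g_0\in[0,\bar g]$ is given, and the first ramp is limited and charged like the others. Assume the hypotheses of either part of Theorem 3 with a mileage cost. If the generator is fast, or if part 2 applies and all realized ramps are at most $r/2$ in size, then the least expected LOC is within $2\kappa\bar g$ of $J$ for every $T$. See Appendix H.

We have no closed form for a slow generator that repeatedly reaches its capacity limits. Theorem 2 still applies there, but Example II shows that it need not be tight.

## VII. Conclusion

TLMP eliminates uplifts because ramping enters its model only through constraints. Among convex Lipschitz costs, its guarantee extends to the time-separable ones and to no others. For linear bids with mileage costs, under the conditions of Theorem 3, the least expected uplift is exactly the Jensen gap of the ramping cost, and pricing each ramp one interval in advance attains it. An operator who wants guaranteed zero LOC from per-unit prices must instead delay settlement by one interval.

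## Appendix

### A. Preliminaries

A *witness* is an $X$-valued random vector $\mathbf p$ such that $\mathbb E[p_t\mid\mathcal F_t]=g_t$ for all $t$. It may depend on the future and on additional randomization.

**Lemma 1.** *Every witness satisfies $L^*\ge\mathbb E[C(\mathbf g)-C(\mathbf p)]$.*

*Proof.* By (2),
$$
\mathrm{LOC}(\boldsymbol\pi,\mathbf g)\ge\boldsymbol\pi^\top(\mathbf p-\mathbf g)+C(\mathbf g)-C(\mathbf p).
$$
For a real-time price, conditioning on $\mathcal F_t$ gives $\mathbb E[\pi_t(p_t-g_t)]=0$. ∎

**Lemma 2.** *Let $\nu_t$ be an $\mathcal F_t$-measurable, finitely supported probability measure on $[0,\bar g]$ with mean $g_t$. For $t<T$, let $\gamma_t$ be an $\mathcal F_t$-measurable, finitely supported coupling of $\nu_t$ and $\mathbb E[\nu_{t+1}\mid\mathcal F_t]$ that moves no mass farther than $r$. Then there is a witness such that, given $\mathcal F_t$, $p_t$ has law $\nu_t$ and, for $t<T$, $(p_t,p_{t+1})$ has law $\gamma_t$.*

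*Proof.* Conditionally on $\mathcal F_T$, generate $\mathbf p$ backward in time. Draw $p_T$ from $\nu_T$. Given $p_{t+1},\dots,p_T$, draw $p_t$ from the conditional law under $\gamma_t$ of the first coordinate, given that the second equals $p_{t+1}$.

Suppose $p_{t+1}$ has law $\nu_{t+1}$ given $\mathcal F_{t+1}$. Its law given $\mathcal F_t$ is then $\mathbb E[\nu_{t+1}\mid\mathcal F_t]$, the second marginal of $\gamma_t$. The kernel used to draw $p_t$ is $\mathcal F_t$-measurable. Hence $(p_t,p_{t+1})$ has law $\gamma_t$ given $\mathcal F_t$, and $p_t$ has law $\nu_t$.

Backward induction gives these laws for all $t$. They imply $\mathbf p\in X$ almost surely and $\mathbb E[p_t\mid\mathcal F_t]=g_t$. ∎

### B. Proof of Theorem 1

*Necessity.* The function $C$ is differentiable almost everywhere in the interior of $X$, and this gradient is its distributional gradient. At each such point, zero LOC forces $P(\mathbf g)=\nabla C(\mathbf g)$.

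If $s>t+k$, then $P_t$ does not depend on $g_s$. Hence $\partial_tC$ is almost everywhere invariant under each translation in the $s$th coordinate within the interior. This gives $\partial_s\partial_tC=0$. Mixed distributional derivatives commute, so (4) follows.

*Sufficiency.* Let $\psi$ be a smooth probability density with compact support in the interior of $X$. For $n\ge2$, define
$$
C_n(\mathbf g)=\int C\big((1-1/n)\mathbf g+\mathbf z/n\big)\,\psi(\mathbf z)\,d\mathbf z.
$$
Each $C_n$ is smooth and convex on a neighborhood of $X$ and satisfies (4). The gradients are bounded uniformly in $n$, and $C_n\to C$ uniformly on $X$.

The points of $X$ that share the coordinates $(g_s)_{s\le t+k}$ form a convex set. By (4), $\partial_tC_n$ is constant on this set. So $\nabla C_n$ is a rule with delay $k$, and convexity gives
$$
C_n(\mathbf p)\ge C_n(\mathbf g)+\nabla C_n(\mathbf g)^\top(\mathbf p-\mathbf g)\qquad\text{for all }\mathbf p,\mathbf g\in X.
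$$
By Tychonoff's theorem, the maps $\nabla C_n$ have a cluster point $P$ under pointwise convergence. Both the delay property and the inequality pass to the limit. The limiting inequality says that $P$ has zero LOC.

*Separability.* Let $k=0$ and assume (4). Then $\partial_tC_n(\mathbf g)=\chi_{nt}(g_t)$ for uniformly bounded functions $\chi_{nt}$. Fix $\mathbf o\in X$. Integration along the segment from $\mathbf o$ to $\mathbf g$ gives
$$
C_n(\mathbf g)=C_n(\mathbf o)+\sum_t\int_{o_t}^{g_t}\chi_{nt}(x)\,dx.
$$
By the Arzelà–Ascoli theorem, the $T$ integrals converge uniformly along a subsequence. Thus $C$ is separable. Conversely, the mixed derivatives of a separable $C$ vanish. ∎

### C. Proof of Theorem 2

For $\mathbf p\in X$, summation by parts gives
$$
(\boldsymbol\pi^{\rm A})^\top\mathbf p-C(\mathbf p)=\sum_{t=1}^T\big[\pi_t^0p_t-f_t(p_t)\big]+\sum_{t=2}^T\big[y_t\Delta p_t-h(\Delta p_t)\big].
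$$
By (5), each term of the first sum is largest at $p_t=g_t$. Since $y_t\in\partial h(\hat m_t)$, each term of the second sum is at most $y_t\hat m_t-h(\hat m_t)$. Subtracting the same identity at $\mathbf p=\mathbf g$ gives (7).

If $\hat m_t=m_t$, then $y_t$ is bounded and $\mathcal F_{t-1}$-measurable, so $\mathbb E[y_te_t]=0$. The right side of (7) then has expectation $J$. ∎

### D. Proof of Theorem 3

The upper bounds follow from Theorem 2. For the lower bounds, shift and rescale the output so that $[l,u]=[0,1]$, rescaling $h$ and $r$ accordingly. Write $\langle z\rangle$ for the unit mass at $z$.

A witness with values in $[0,1]$ has $\mathbb Ef_t(p_t)=\mathbb Ef_t(g_t)$, because $f_t$ is affine there. Lemma 1 then gives
$$
L^*\ge\sum_{t=2}^T\mathbb E\big[h(\Delta g_t)-h(\Delta p_t)\big].\tag{12}
$$

*Part 1.* Let $\nu_t=(1-g_t)\langle0\rangle+g_t\langle1\rangle$. Then $\mathbb E[\nu_{t+1}\mid\mathcal F_t]$ has the same form with mean $g_t+m_{t+1}$.

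Couple the two measures by moving mass $|m_{t+1}|$ from one endpoint to the other. This is allowed because $r\ge1$. For a mileage cost, the coupling costs $h(m_{t+1})$. Lemma 2 and (12) give $L^*\ge J$.

*Part 2.* Mass may now be unable to cross the interval in one step. We keep a fixed mass $\varepsilon$ in transit and let the endpoints absorb the forecast errors. For $x\in[\varepsilon,1-\varepsilon]$ and $z\in[0,1]$, define
$$
\nu(x,z)=(1-x-\varepsilon+\varepsilon z)\langle0\rangle+\varepsilon\langle z\rangle+(x-\varepsilon z)\langle1\rangle.
$$
This is a probability measure with mean $x$, and it is affine in $x$. Reflection about $1/2$ maps it to $\nu(1-x,1-z)$.

We take $\nu_t=\nu(g_t,z_t)$, where $z_1=0$ and $z_{t+1}$ is $\mathcal F_t$-measurable. Writing $m=m_{t+1}$, we then have
$$
\mathbb E[\nu_{t+1}\mid\mathcal F_t]=\nu(g_t+m,\ z_{t+1}).\tag{13}
$$
Here $g_t+m=\mathbb E[g_{t+1}\mid\mathcal F_t]$ lies in $[\varepsilon,1-\varepsilon]$.

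Suppose first that $m\ge0$. Define $z_{t+1}\in[0,1)$ and an integer $j\ge0$ by
$$
z_t+m/\varepsilon=j+z_{t+1}.
$$
Compared with $\nu_t$, the coefficient of $\langle0\rangle$ in (13) is smaller by $j\varepsilon$, and that of $\langle1\rangle$ is larger by $j\varepsilon$. All coefficients of both measures are nonnegative. The following moves therefore define a coupling.

- If $j=0$, move mass $\varepsilon$ from $z_t$ to $z_{t+1}$.
- If $j\ge1$, move mass $\varepsilon$ from $z_t$ to $1$, mass $(j-1)\varepsilon$ from $0$ to $1$, and mass $\varepsilon$ from $0$ to $z_{t+1}$.

In either case, $j+1$ portions of mass $\varepsilon$ move by nonnegative distances $d_0,\dots,d_j$ with sum $m/\varepsilon$. By (8), each distance is at most $r$. A convex function that vanishes at zero is superadditive on $[0,\infty)$. The cost of the coupling is therefore
$$
\varepsilon\sum_{i=0}^jh(d_i)\le\varepsilon h(m/\varepsilon).
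$$

If $m<0$, reflect the interval, apply the same construction with cost $h(-\,\cdot)$, and reflect back. The same bound results.

Lemma 2 now gives a witness with $\mathbb Eh(\Delta p_t)\le\mathbb E[\varepsilon h(m_t/\varepsilon)]$, and (12) yields (9). For a mileage cost, $\varepsilon h(m/\varepsilon)=h(m)$. ∎

### E. Proof of Corollary 1

We may assume $f_t(0)=0$. Regard step $j$ as a fast generator with capacity $l_j-l_{j-1}$, linear bids $c_{jt}$, and ramping cost $h$. Denote its cost by $C_j$ and its uplift by $\mathrm{LOC}_j$.

Any feasible schedules $\mathbf q^j$ of the steps satisfy $C(\sum_j\mathbf q^j)\le\sum_jC_j(\mathbf q^j)$. This holds because filling the steps in order minimizes the energy cost and $h$ is subadditive. Equality holds when the steps are filled in order, since no two of them then ramp in opposite directions. Therefore
$$
\mathrm{LOC}(\boldsymbol\pi,\mathbf g)=\sum_j\mathrm{LOC}_j(\boldsymbol\pi,\mathbf g^j).
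$$
Part 1 of Theorem 3 gives $L^*\ge\sum_jJ_j$.

Let $\boldsymbol\pi^j$ be the optimal A-TLMP of step $j$, with base price $c_{jt}$. All its ramp prices lie in $[-\beta,\alpha]$, so $|\pi_t^j-c_{jt}|\le\kappa$. Hence $\pi_t^j$ is nondecreasing in $j$.

Set $\pi_t=\pi_t^{j(t)}$, where $j(t)$ is the first step whose range contains $g_t$. Lower steps are full and higher steps are empty. Thus $(\pi_t-\pi_t^j)(q-g_t^j)\le0$ for every feasible output $q$ of step $j$. It follows that $\mathrm{LOC}_j(\boldsymbol\pi,\mathbf g^j)\le\mathrm{LOC}_j(\boldsymbol\pi^j,\mathbf g^j)$. The right side has expectation $J_j$. ∎

### F. Proof of Theorem 4

The chosen $y_t$ lies in $[-\beta,\alpha]=\partial h(0)$. Put $v_t=g_t-\bar g/2$. Since $h(x)=\frac\kappa2|x|+\frac{\alpha-\beta}2x$,
$$
h(\Delta g_t)-y_t\Delta g_t=\frac\kappa2|\Delta g_t|+\frac\kappa{2\bar g}\big(v_t^2-v_{t-1}^2-(\Delta g_t)^2\big).
$$
Sum over $t$, and use (7) and $v_T^2\le\bar g^2/4$, to obtain (10). The function $x(1-x/\bar g)$ is at most $\bar g/4$ and increases on $[0,\bar g/2]$. Both upper bounds follow.

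For the lower bounds, note that $L^{\rm wc}\ge L^*$ for any finitely supported random dispatch with its natural filtration.

*Part 1.* Let $g_t=\bar g/2$ for odd $t$. For even $t$, choose $g_t$ independently and uniformly from $\{0,\bar g\}$. Each even interval contributes $\kappa\bar g/4$ to $J$, and each odd interval contributes zero. Part 1 of Theorem 3 gives $L^*=\kappa\bar gT/8$.

*Part 2.* Let $n=\lfloor\bar g/(2r)\rfloor$, and consider a stationary Markov chain on the points $\bar g/4+ir$, $0\le i\le n$. From an inner point, it moves by $\pm r$ with equal probabilities. From an endpoint, it moves inward by $r$ with probability $1/4$ and otherwise stays.

Condition (8) holds with $[l,u]=[0,\bar g]$ and $\varepsilon=1/4$. The stationary weights are proportional to $2$ at the endpoints and $1$ elsewhere. The chain is therefore at an inner point with probability
$$
1-\frac4{n+3}\ge1-\frac{8r}{\bar g}.
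$$
A step from an inner point has conditional Jensen gap $\kappa r/2$. Part 2 of Theorem 3 completes the proof. ∎

### G. Proofs of Proposition 1 and Theorem 5

Both proofs use $\mathbf p=\mathbf g+\boldsymbol\xi$, where $\xi_t$ is a fixed linear combination of $e_{t+1},\dots,e_T$. Thus $\mathbb E[\xi_t\mid\mathcal F_t]=0$, and $\mathbf p$ is a witness whenever it lies in $X$.

*Proposition 1.* Let $\theta=1-\delta/M$, $\xi_T=0$, and $\xi_{t-1}=e_t+\theta\xi_t$. Then $|\xi_t|\le M$ and
$$
\Delta p_t=m_t+(\delta/M)\xi_t.
$$
Hence $\mathbf p\in X$. The errors are orthogonal, so $\mathbb E\xi_t^2\le\delta^2/(1-\theta^2)\le\delta M$. This gives
$$
\mathbb E[f_t(p_t)-f_t(g_t)]\le\frac b2\,\mathbb E\xi_t^2\le\frac{b\delta M}2.
$$
The function $h$ is the sum of $\frac\kappa2|x|$ and a linear function, and $\mathbb E\xi_t=0$. Therefore
$$
\mathbb E[h(\Delta p_t)-h(m_t)]\le\frac{\kappa\delta}{2M}\,\mathbb E|\xi_t|\le\frac{\kappa\delta}2\sqrt{\delta/M}.
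$$
Lemma 1 gives the lower bound, and Theorem 2 gives the upper bound. ∎

*Theorem 5.* We have $\phi_1=a/(a+b)<\phi_0$, and the recursion is increasing in $\phi_{t-1}$. The $\phi_t$ are thus positive and decreasing. For $t\ge1$, the recursion is equivalent to
$$
\eta_t:=\frac{a(1-\phi_t)}{\phi_t}=b+a(1-\phi_{t-1}).\tag{14}
$$

Let $\xi_T=0$ and $\xi_{t-1}=\phi_{t-1}(\xi_t+e_t)$. Backward induction gives
$$
|\xi_t|\le\frac{\delta\phi_t}{1-\phi_t}\le\frac{a\delta}b\quad(t\ge1),\qquad|\xi_t+e_t|\le\frac\delta{1-\phi_{t-1}}\quad(t\ge2).
$$
Since
$$
\Delta p_t=m_t+(1-\phi_{t-1})(\xi_t+e_t),\tag{15}
$$
we have $|\Delta p_t-m_t|\le\delta$. Hence $\mathbf p\in X$.

Set $\Delta p_1=\Delta p_{T+1}=0$. Then (15) also holds at $t=1$, and $a\Delta p_{t+1}=am_{t+1}+\eta_t\xi_t$ for $1\le t\le T$. Substitute these expressions into
$$
\partial_tC(\mathbf p)=f_t'(g_t)+b\xi_t+a\Delta p_t-a\Delta p_{t+1}.
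$$
The terms in $\xi_t$ cancel by (14), leaving the price (11).

So $\mathbf p$ is a profit-maximizing schedule at this real-time price. The expected LOC of the price is thus $\mathbb E[C(\mathbf g)-C(\mathbf p)]$, which is the least possible by Lemma 1.

It remains to evaluate it. Because $C$ is quadratic and $\boldsymbol\pi=\nabla C(\mathbf p)$,
$$
2\,\mathrm{LOC}(\boldsymbol\pi,\mathbf g)=b\sum_{t=1}^T\xi_t^2+a\sum_{t=2}^T(\Delta\xi_t)^2.
$$
The definition of $\xi_{t-1}$ and (14) give
$$
\eta_{t-1}\xi_{t-1}^2+a(\Delta\xi_t)^2+b\xi_t^2=\eta_t\xi_t^2+a\phi_{t-1}e_t^2.
$$
Summing over $2\le t\le T$, with $\eta_1=b$ and $\xi_T=0$, yields $2\,\mathrm{LOC}=a\sum_{t=2}^T\phi_{t-1}e_t^2$. ∎

### H. A given initial output

The initial condition cannot raise the best self-scheduling profit, and it adds at most $\kappa\bar g$ to the cost of the dispatch. The least expected LOC is therefore at most $J+\kappa\bar g$.

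For the lower bound, let $\mathbf p$ be the witness of Appendix D. If the generator is fast, $\mathbf p$ remains feasible and costs at most $\kappa\bar g$ more.

Otherwise, $|\Delta g_t|\le r/2$ for all $t\ge1$. Put $p_0=p_1$ and
$$
w_t=1-\Big(1+\frac r{2\bar g}\Big)^{-t},\qquad p_t'=g_t+w_t(p_t-g_t).
$$
Then $p_0'=g_0$. For $t\ge1$, we have $p_t'\in[l,u]$, $\mathbb E[p_t'\mid\mathcal F_t]=g_t$, and
$$
\Delta p_t'=w_t\Delta p_t+(1-w_t)\Big[\Delta g_t+\frac r{2\bar g}(p_{t-1}-g_{t-1})\Big].
$$
The bracket is at most $r$ in absolute value. Hence $|\Delta p_t'|\le r$ and $h(\Delta p_t')\le h(\Delta p_t)+\kappa r(1-w_t)$.

Since $\sum_{t\ge1}(1-w_t)=2\bar g/r$, the witness $\mathbf p'$ costs at most $2\kappa\bar g$ more than $\mathbf p$ in expectation. In both cases, the argument of Lemma 1 gives the lower bound $J-2\kappa\bar g$. ∎
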